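# A Short Proof of a Constant Approximation for the Multi-Level p-Median Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The metric uncapacitated multi-level $p$-median problem routes each client through one facility of each of $k$ levels. It charges for service and for facilities, and allows at most $p$ facilities on the top level. Edwards obtained a guarantee of $\approx 7.814$ for this problem by way of the single-level rounding theorem of Charikar, Guha, Tardos and Shmoys. We give a short, self-contained proof of the guarantee $7.5$, using a different deterministic algorithm. The number of levels is part of the input, and the guarantee holds against the linear programming relaxation. One greedy loop replaces the single-level rounding, and one packing inequality controls both the number of top-level facilities and the facility costs.

# 1 Introduction

A distribution network often has several tiers, such as plants, warehouses and depots, and its owner can operate only a limited number of plants. Choosing the cheapest such network is *NP*-hard. We therefore ask for a *$\rho$-approximation algorithm*: a polynomial-time algorithm whose solution never costs more than $\rho$ times the optimum.

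The principal approximation theorem of Edwards' dissertation [Edw01, Theorem 31] gives $\rho\approx 7.814$ for the metric uncapacitated version of this problem. We reach $\rho=7.5$ for the same instances by a simpler algorithm and proof. The only outside facts we use are that linear programs and shortest paths can be solved in polynomial time, and that acyclic flows decompose into paths.

## Problem Statement

An instance has clients $D$ with demands $d_j\ge 0$, facilities $F$ with costs $f_i\ge0$, an integer $p\ge1$, and a metric $c$ on $F\cup D$. Distinct points may be at distance zero. The facilities are partitioned into nonempty levels $F_1,\dots,F_k$.

A *path* is a sequence $q=(i_k,\dots,i_1)\in P=F_k\times\dots\times F_1$. Its facility cost and its unit service cost for client $j$ are
$$f(q)=\sum_{i\in q}f_i,\qquad c_{qj}=c_{ji_k}+c_{i_ki_{k-1}}+\dots+c_{i_2i_1}.$$
A solution gives each client a path and uses at most $p$ facilities of $F_1$. It pays $f_i$ once for each facility used, and $d_jc_{qj}$ for each client $j$ with path $q$.

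By the triangle inequality, for all clients $j,\ell$, all paths $q$ and all $i\in q$,
$$c_{ij}\le c_{qj}\qquad\text{and}\qquad c_{q\ell}\le c_{\ell j}+c_{qj}.\tag{1.1}$$

## Integer Programming Formulation

Let $y_i$ indicate that facility $i$ is used, and let $x_{qj}$ indicate that client $j$ takes path $q$. With 0-1 variables the following program describes the problem. We write (LP) for the relaxation shown.

$$
\begin{aligned}
\min\quad&\sum_{i\in F}f_iy_i+\sum_{j\in D}\sum_{q\in P}d_jc_{qj}x_{qj}\\
\text{s.t.}\quad&\sum_{q\in P}x_{qj}=1&&\text{for each }j\in D,&&(1.2)\\
&\sum_{q\ni i}x_{qj}\le y_i&&\text{for each }i\in F,\ j\in D,&&(1.3)\\
&\sum_{i\in F_1}y_i\le p,&&&&(1.4)\\
&x,y\ge0.
\end{aligned}
$$

## Previous Work

Charikar, Guha, Tardos and Shmoys [CGTS99] gave a $6\frac23$-approximation for the single-level problem in which the clients are the possible sites and facilities are free. Building on the filtering of Lin and Vitter [LV92], they move all demand to well-separated centers. They then move the fractional facilities to those centers, pass to a half-integral solution, and round that solution.

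Edwards [Edw01, Section 3.2] collapses the fractional paths onto the centers, applies the half-integrality and rounding results of [CGTS99] as a black box, and filters again to recover paths. We know of no later proof of the multi-level theorem.

Cleaner single-level roundings have appeared since, and they are the natural candidates for shortening that proof. Charikar and Li [CL12] form bundles of facilities, match nearby bundles, and apply dependent rounding. Swamy [Swa16] obtains the factor $8$, even under a matroid constraint, from two polyhedral integrality arguments and a second clustering. Much smaller factors are known for one level without facility costs; see, for example, [CGLSS25]. The proof below needs no half-integral solution, matching, auxiliary polytope or randomization.

We keep the demand concentration of [CGTS99] unchanged. Our greedy loop is a variant of the reverse greedy algorithm, which was proposed by Fiat and shown by Chrobak, Kenyon and Young [CKY06] to have no constant guarantee. Our variant starts from the centers, and whenever it closes one, it protects that center's nearest open neighbor from ever being closed.

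Several other ingredients have precedents. Backing a closed center by an open neighbor is an idea of [CGTS99] and [CL12]. Our weights $\varphi_j$ are rescaled forms of the contributions $\max\{0,v_j-c_{ij}\}$ familiar from the primal-dual method [JV01]. Choosing a path for a known total demand by a shortest path computation appears in the work of Ageev [Age02]. What we believe to be new is the greedy loop with protection and its analysis in Lemmas 1, 2 and 4.

# 2 A Constant Approximation Algorithm

The algorithm has four stages.

1. **Solve (LP).** Find the fractional service cost of each client.
2. **Concentrate demand.** Move all demand to well-separated centers.
3. **Close centers.** Greedily close centers until at most $p$ remain.
4. **Select paths.** Give each remaining center its best path.

## 1. Solve (LP)

Let $(x,y)$ be an optimal solution, and put
$$C_j=\sum_{q\in P}c_{qj}x_{qj},\qquad z_C=\sum_{j\in D}d_jC_j,\qquad z_F=\sum_{i\in F}f_iy_i.$$
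Then $z_F+z_C$ is at most the optimal cost.

To solve (LP) in polynomial time, replace the path variables of each client $j$ by the edge variables of a unit flow from $j$ through $F_k,\dots,F_1$, with at most $y_i$ units entering facility $i$. By flow decomposition, this program of polynomial size is equivalent to (LP). The later stages use only the numbers $C_j$, which are the costs of these flows.

## 2. Concentrate demand

Scan the clients $\ell$ in nondecreasing order of $C_\ell$. If an earlier center $j$ has $c_{\ell j}\le4C_\ell$, set $\sigma(\ell)=j$. Otherwise make $\ell$ a *center* and set $\sigma(\ell)=\ell$.

Let $S$ be the set of centers, and let $w_j=\sum_{\ell:\sigma(\ell)=j}d_\ell$. The rule gives
$$c_{\ell\sigma(\ell)}\le4C_\ell\ \text{ for }\ell\in D,\qquad c_{jj'}>4\max\{C_j,C_{j'}\}\ \text{ for distinct }j,j'\in S.\tag{2.1}$$
Since $C_{\sigma(\ell)}\le C_\ell$, it also gives
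$$\sum_{j\in S}w_jC_j\le z_C.\tag{2.2}$$

## 3. Close centers

In Algorithm 2.1, $A$ is the set of open centers and $U\subseteq A$ is the set of those not yet protected. We write $c(j,X)=\min_{j'\in X}c_{jj'}$. If $S$ is a single center $j$, the loop does not run, and we take $\delta_j$ to be any number greater than $4C_j$.

> **Algorithm 2.1** CloseCenters
>
> 1. $A\leftarrow S$; $U\leftarrow S$; $\delta_j\leftarrow c(j,S\setminus\{j\})$ for each $j\in S$.
> 2. **while** $|A|>p$ and $U\ne\emptyset$ **do**
>    - Choose $j\in U$ with minimum $w_j\delta_j$.
>    - Let $s(j)$ be a center of $A\setminus\{j\}$ nearest to $j$.
>    - $A\leftarrow A\setminus\{j\}$; $U\leftarrow U\setminus\{j,s(j)\}$. {Close $j$ and protect $s(j)$.}
>    - $\delta_{j'}\leftarrow c(j',A\setminus\{j'\})$ for each $j'\in U$.
> 3. $s(j)\leftarrow j$ for each $j\in A$.

From now on $A$ and $\delta_j$ denote final values. Protected centers are never closed, so $s(j)\in A$ for every $j\in S$. By (2.1),
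$$\delta_j>4C_j\ \text{ for }j\in S,\qquad\delta_j=c_{js(j)}>4C_{s(j)}\ \text{ for }j\in S\setminus A.\tag{2.3}$$

Suppose the loop runs for $t$ rounds. Let *time $r$* be the start of round $r$, and let time $t+1$ be the end of the loop. Let $\tau(j)$ be the last of these times at which $j\in U$. When $|S|\ge2$, the number $\delta_j$ is the distance from $j$ to the nearest other center open at time $\tau(j)$.

**Lemma 1.** *For distinct centers $j$ and $j'$, we have $\min\{\delta_j,\delta_{j'}\}\le c_{jj'}$ and $|\delta_j-\delta_{j'}|\le c_{jj'}$.*

*Proof.* Assume $\tau(j)\le\tau(j')$. Then $j'$ is open at time $\tau(j)$, so $\delta_j\le c_{jj'}$. It remains to show that $\delta_{j'}\le c_{jj'}+\delta_j$.

This is clear if $j$ is open at time $\tau(j')$. Otherwise, at that time $s(j)$ is open and protected, while $j'$ is unprotected. Hence $s(j)\ne j'$, and $\delta_{j'}\le c_{j's(j)}\le c_{jj'}+\delta_j$. □

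The balls of radius $\delta_j/2$ about the centers may overlap. The key observation is that they still form a packing if their weight decreases linearly to zero at the boundary. Define
$$\varphi_j(v)=\max\{0,\ 1-2v/\delta_j\}.$$

**Lemma 2.** *For each facility $i$, we have $\sum_{j\in S}\varphi_j(c_{ij})\le1$.*

*Proof.* Label the centers that contribute a positive term $1,\dots,h$, so that $\delta_1\le\dots\le\delta_h$. We may assume $h\ge2$. Lemma 1 and the triangle inequality give
$$\delta_j\le c_{i,j}+c_{i,j+1}\ \text{ for }j<h,\qquad\delta_h\le\delta_1+c_{i,h}+c_{i,1}.$$
Adding these $h$ inequalities gives $\sum_{j=1}^h(\delta_j-2c_{ij})\le\delta_1$. Each term of this sum is positive, so
$$\sum_{j=1}^h\frac{\delta_j-2c_{ij}}{\delta_j}\le\sum_{j=1}^h\frac{\delta_j-2c_{ij}}{\delta_1}\le1.\qquad\square$$

For the analysis only, we discount each center's fractional assignment by these weights. For $j\in S$ and $q\in P$, put
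$$u_{qj}=\varphi_j(c_{qj})\,x_{qj},\qquad m_j=\sum_{q\in P}u_{qj},\qquad e_j=\frac{2C_j}{\delta_j}.$$
By (2.3), $0\le e_j<\frac12$.

**Corollary 3.**

*(a) $m_j\ge1-e_j>\frac12$ for each $j\in S$.*

*(b) $\sum_{j\in S}\sum_{q\ni i}u_{qj}\le y_i$ for each $i\in F$.*

*(c) $\sum_{j\in S}e_j\ge|S|-p$.*

*Proof.* Part (a) follows from $\varphi_j(v)\ge1-2v/\delta_j$ and (1.2).

Since $\varphi_j$ is nonincreasing, (1.1) and (1.3) give $\sum_{q\ni i}u_{qj}\le\varphi_j(c_{ij})y_i$. Summing over $j$ and applying Lemma 2 proves (b).

Each path has exactly one facility in $F_1$. Summing (b) over $F_1$ and using (1.4) therefore gives $\sum_jm_j\le p$. With (a), this proves (c). □

The idea of the next lemma is that the $e_j$ supply at least one unit for every round, while a round removes at most one unit from $U$.

**Lemma 4.** *CloseCenters ends with $|A|\le p$, and $\sum_{j\in S\setminus A}w_j\delta_j\le2z_C$.*

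*Proof.* Assume $|S|>p$, since otherwise nothing is closed. Corollary 3(c) gives $|S|-p\le|S|/2$. Each round removes at most two centers from $U$, so the loop completes all $t=|S|-p$ rounds, and $|A|=p$.

Let $b_r$ be the value $w_j\delta_j$ of the center closed in round $r$, and put $b_{t+1}=b_t$. During the loop $U$ shrinks and no $\delta_j$ decreases. The greedy choice thus gives
$$b_1\le\dots\le b_t\qquad\text{and}\qquad w_j\delta_j\ge b_{\tau(j)}\ \text{ for each }j\in S.$$
For each $r\le t$, at most two centers have $\tau(j)=r$, so their values $e_j$ sum to at most $1$. Together with $\sum_je_j\ge t$, this yields
$$
\begin{aligned}
2\sum_{j\in S}w_jC_j=\sum_{j\in S}e_jw_j\delta_j
&\ge b_t\sum_{j\in S}e_j-\sum_{j\in S}e_j\,(b_t-b_{\tau(j)})\\
&\ge t\,b_t-\sum_{r=1}^t(b_t-b_r)=\sum_{r=1}^tb_r.
\end{aligned}
$$
Now apply (2.2). □

## 4. Select paths

For each $a\in A$, let $W_a=\sum_{j\in S:\,s(j)=a}w_j$, and choose a path $q_a$ minimizing $f(q)+W_ac_{qa}$. This is a shortest path problem from $a$ through the levels, with node costs $f_i$ and edge lengths $W_ac$.

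Open the facilities on these paths, and assign each client $\ell$ to $q_{s(\sigma(\ell))}$. By Lemma 4, at most $p$ facilities of $F_1$ are used.

**Lemma 5.** $\displaystyle\sum_{a\in A}\bigl(f(q_a)+W_ac_{q_aa}\bigr)\le2z_F+\sum_{a\in A}W_aC_a.$

*Proof.* Discounting does not increase the average service cost. Indeed, $\varphi_a$ is nonincreasing, so $\varphi_a(v)(v-C_a)\le\varphi_a(C_a)(v-C_a)$ for all $v$. Hence
$$\sum_qu_{qa}(c_{qa}-C_a)\le\varphi_a(C_a)\sum_qx_{qa}(c_{qa}-C_a)=0.$$
The minimum of $f(q)+W_ac_{qa}$ is at most its average under the weights $u_{qa}/m_a$. Since $m_a>\frac12$,
$$f(q_a)+W_ac_{q_aa}\le2\sum_qu_{qa}f(q)+W_aC_a.$$
Sum over $a\in A$, and note that $\sum_{a\in A}\sum_qu_{qa}f(q)\le\sum_if_iy_i=z_F$ by Corollary 3(b). □

**Theorem 6.** *For every instance of the metric uncapacitated $k$-level $p$-median problem, with $k$ and $p$ part of the input, the algorithm finds in deterministic polynomial time a feasible solution of total cost at most*
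$$2z_F+\tfrac{15}2z_C.$$
*In particular, it is a $7.5$-approximation algorithm.*

*Proof.* Each stage takes polynomial time, and we have checked feasibility. Consider a client $\ell$, and let $j=\sigma(\ell)$ and $a=s(j)$. By (1.1) and (2.1), its unit service cost is at most $4C_\ell+c_{ja}+c_{q_aa}$.

Multiply by $d_\ell$, sum over the clients, and add the facility costs. By Lemma 5, the total cost is at most
$$2z_F+4z_C+\sum_{j\in S}w_j\bigl(c_{js(j)}+C_{s(j)}\bigr).\tag{2.4}$$
The open centers contribute $\sum_{j\in A}w_jC_j\le z_C$ to the last sum. By (2.3), a closed center contributes at most $\frac54w_j\delta_j$. By Lemma 4, the closed centers together contribute at most $\frac52z_C$. The coefficient of $z_C$ is therefore $4+1+\frac52=\frac{15}2$. □

# 3 Concluding Remarks

Theorem 6 establishes the guarantee of [Edw01, Theorem 31] for the same problem and against the same relaxation. It does not analyze the particular algorithm given there.

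One step deserves comparison. The proof of [Edw01, Lemma 25] bounds a path's length by a multiple of the fractional cost of the open center that selects it. It then sums these bounds as though they were the fractional costs of the centers being served. We do not see how to justify that exchange as written. The corresponding term here is $C_{s(j)}$ in (2.4), and we pay for it explicitly through the factor $\frac54$.

Two special cases follow from the same proof.

- **No bound on the top level.** Take $p=\max\{|D|,|F_1|\}$. No solution is excluded and no center is closed, so (2.4) is at most $2z_F+5z_C$. This recovers the $\approx5.184$ guarantee of [Edw01, Theorem 10] for metric $k$-level facility location, although the factor $3$ of Aardal, Chudak and Shmoys [ACS99] is better.
- **One level, with a free facility at every client.** Opening the facilities at $A$ costs at most $4z_C+\sum_{j\in S\setminus A}w_j\delta_j\le6z_C$. This is the setting of [CGTS99], where the factor was $6\frac23$.

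We do not know whether the factor $7.5$ is tight for this algorithm.
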